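# A Short Proof of the Entropy Identity for Estimated Probabilistic Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a probability distribution over finite parse trees that are built from finitely many rules, each having finite expected frequency. Corazza and Satta showed that the probabilistic context-free grammar of minimal cross-entropy with such a distribution is consistent, reproduces the expected frequencies, and has derivational entropy equal to the minimal cross-entropy. We give a short, self-contained proof of this theorem under the same assumptions. Expected rule frequencies normalized by the parent symbol define the grammar. Normalized by the child symbol, they define a finite Markov chain that climbs to the root. The two path probabilities differ by a constant factor, so consistency and the expected frequencies both follow from the fact that the chain halts. The proof uses no linear system, no spectral radius, and no separate argument for consistency.

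**Index Terms**—Probabilistic context-free grammars, cross-entropy, derivational entropy, consistency, maximum-likelihood estimation, time reversal.

## 1 Introduction

A probabilistic context-free grammar (PCFG) generates a tree by choosing a rule independently at each nonterminal node [3]. In parsing and language modeling, such grammars are fitted to sources in which these choices are not independent, such as a treebank or a richer generative model. The usual criterion for the fit is the cross-entropy between source and grammar.

Corazza and Satta [1], [2] studied this problem for an arbitrary distribution over finite trees, assuming that finitely many rules are used and that each has finite expected frequency. Their theorem has three parts:

- the cross-entropy is minimized by the PCFG whose rule probabilities are the relative expected frequencies;
- this PCFG is consistent, and its expected frequencies are those of the source;
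- its derivational entropy equals the minimal cross-entropy.

In this paper we prove all three parts under the same assumptions. The difficulty lies in the second part, and there our argument departs from the earlier ones. We use the source frequencies to define a random walk from child to parent, which halts at the root. A telescoping product shows that the probability of halting, starting from a nonterminal $B$, is the expected frequency of $B$ in the grammar divided by its expected frequency in the source. The walk has finitely many states and can halt from each of them, so this ratio is one.

The proof of the second part in [1] has several stages. Consistency is obtained first, from an inequality for nontermination probabilities due to Chi and Geman [4]. Rule and nonterminal frequencies are then related through the information inequality. Finally, the frequencies of the source and of the grammar are shown to solve the same linear system. To conclude that they agree, one needs the latter to be finite and the system to be nonsingular. These two facts are not checked in [1], and they do not follow from consistency. They do follow from a result of Etessami, Stewart, and Yannakakis [7, Proposition 4], by which the mean matrix of the estimated grammar has spectral radius below one. The combination of [7] with the linear system of [1] is the shortest complete earlier route that we know. Our proof needs neither ingredient, and it yields the spectral bound as a by-product.

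For sources with finite support, Chi [5] had already proved the equality of frequencies, as well as subcriticality and finiteness of moments. Consistency is also treated by Nederhof and Satta [6]. Bottou and Viegas [8, Corollary 5.5] recently gave a short, nonspectral proof of consistency for finite forests, based on a telescoping product of halting probabilities; that corollary does not address frequencies or entropy. Without branching, the equality of frequencies corresponds to a known fact about Markov decision processes: a finite occupation measure is reproduced by the stationary strategy that it induces [9], [10, Lemma 2].

Our tools are classical. The walk is a time reversal with respect to an excessive measure, as in the duality theory of Markov chains [11]. Summing over lines of descent, and following such lines backward, are standard devices for branching processes [12], [13]. The counting identity (9) below appears in [1] and [8], and the passage from frequencies to entropy is essentially that of [1]. Our contribution is to use the reversed walk to obtain consistency, finiteness, and equality of frequencies in a single step. We have not found this argument in the literature.

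Section 2 fixes the notation. Sections 3, 4, and 5 prove the three parts of the theorem in order. Section 6 derives the consequences for treebanks, sentence distributions, and finite-state models, and Section 7 concludes.

## 2 Preliminaries

Let $G=(N,\Sigma,R,S)$ be a context-free grammar, with finite sets of nonterminals $N$, terminals $\Sigma$, and rules $R$. The start symbol $S$ may occur in right-hand sides, and empty and unary rules are allowed. We write $T(G)$ for the set of finite parse trees with root $S$, and $y(t)$ for the yield of $t$. The numbers of occurrences in $t$ of a rule $r$ and of a nonterminal $A$ are $f(r,t)$ and $f(A,t)$.

A function $q:R\to[0,1]$ is a *proper PCFG* if $\sum_\alpha q(A\to\alpha)=1$ for each $A\in N$. For trees and strings we set

$$q(t)=\prod_{r\in R}q(r)^{f(r,t)},\qquad q(w)=\sum_{y(t)=w}q(t). \tag{1}$$

The *random derivation* of a proper PCFG starts from $S$ and expands every nonterminal node by an independent choice of rule. It may be infinite, and it equals a given $t\in T(G)$ with probability $q(t)$. The PCFG is *consistent* if its random derivation is finite with probability one, that is, if $\sum_{t\in T(G)}q(t)=1$.

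For a distribution $p$ over $T(G)$, the *cross-entropy* is $H(p\|q)=-\sum_t p(t)\log q(t)$, with logarithms in base 2 and $0\log 0=0$. The *derivational entropy* of a consistent PCFG is $H_d(q)=H(q\|q)$. Substituting (1) and exchanging sums of nonnegative terms gives

$$H(p\|q)=-\sum_{r\in R}E_p f(r,t)\cdot\log q(r). \tag{2}$$

## 3 Minimization of the Cross-Entropy

Let $p_T$ be any probability distribution over a finite or infinite set $T\subseteq T(G)$. We denote its expected frequencies by

$$c(r)=E_{p_T}f(r,t),\qquad c(A)=E_{p_T}f(A,t)=\sum_\alpha c(A\to\alpha). \tag{3}$$

As in [1], we assume that every $c(r)$ is finite. We discard the trees of probability zero, and then the rules and nonterminals that occur in no remaining tree. All quantities in (3) are now positive, and we can define the proper PCFG

$$p_G(A\to\alpha)=\frac{c(A\to\alpha)}{c(A)}. \tag{4}$$

We show that

$$H(p_T\|p_G)\le H(p_T\|q),\quad\text{with equality only if } q=p_G, \tag{5}$$

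for every $q:R\to[0,1]$ with $\sum_\alpha q(A\to\alpha)\le 1$ for each $A$. Allowing sums below one covers the PCFGs that give weight to discarded rules.

If $q$ vanishes on some rule, then $H(p_T\|q)=\infty$ by (2), whereas $H(p_T\|p_G)$ is finite. Otherwise, (2) and $\ln x\le x-1$ give

$$
\begin{aligned}
\ln 2\cdot\big(H(p_T\|p_G)-H(p_T\|q)\big)&=\sum_{r}c(r)\ln\frac{q(r)}{p_G(r)}\\
&\le\sum_{A}c(A)\Big(\sum_\alpha q(A\to\alpha)-1\Big)\le 0 .
\end{aligned}
\tag{6}
$$

Equality in $\ln x\le x-1$ requires $x=1$, which proves (5).

## 4 Expected Frequencies from an Upward Walk

This section contains the main argument. We prove that $p_G$ is consistent and that, for all $B\in N$ and $r\in R$,

$$E_{p_G}f(B,t)=c(B),\qquad E_{p_G}f(r,t)=c(r). \tag{7}$$

A *link from $A$ to $B$* is a rule $A\to\alpha$ with one marked occurrence of the nonterminal $B$ in $\alpha$. A *branch to $B$* is a sequence of $k\ge0$ links, the $i$th of which goes from $A_{i-1}$ to $A_i$, where $A_0=S$ and $A_k=B$. We write $r_i$ for the rule of the $i$th link. In a tree, each nonterminal node is identified by the branch that leads to it from the root.

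**Going down.** Let $\tau$ be the random derivation of $p_G$, which we do not yet know to be finite. It contains a given branch exactly when the $k$ successive nodes along that branch choose the rules $r_1,\dots,r_k$. Hence

$$E f(B,\tau)=\sum_{\text{branches to }B}\ \prod_{i=1}^k p_G(r_i). \tag{8}$$

**Going up.** In a tree of $T$, a node labeled $B$ is either the root or is attached to its parent by exactly one link. Taking expectations gives

$$c(B)=\delta(B,S)+\sum_{\text{links to }B}c(r), \tag{9}$$

where $r$ is the rule of the link, and $\delta(B,S)$ is 1 if $B=S$ and 0 otherwise. We can therefore define a random walk on $N$. From $B$, the walk selects a link to $B$ with probability $c(r)/c(B)$ and moves to the left-hand side of $r$. From $S$, it halts with the remaining probability $1/c(S)$.

The walk halts with probability one. Indeed, each $B$ labels a node of some tree of $T$, and with positive probability the walk from $B$ retraces the branch of that node and halts. Since $N$ is finite, there are $m$ and $\varepsilon>0$ such that from every state the walk halts within $m$ steps with probability at least $\varepsilon$. It thus survives $nm$ steps with probability at most $(1-\varepsilon)^n$.

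**Comparing the two.** The halting runs from $B$ are precisely the branches to $B$, read backward. Moving each denominator one place to the left, we find that such a run has probability

$$\frac{c(r_k)}{c(A_k)}\cdots\frac{c(r_1)}{c(A_1)}\cdot\frac1{c(A_0)}
=\frac1{c(B)}\prod_{i=1}^k\frac{c(r_i)}{c(A_{i-1})}
=\frac1{c(B)}\prod_{i=1}^k p_G(r_i). \tag{10}$$

Summing over all branches to $B$ and using (8), we obtain

$$1=\Pr(\text{the walk from }B\text{ halts})=\frac{E f(B,\tau)}{c(B)}. \tag{11}$$

The expected number of nonterminal nodes of $\tau$ is therefore $\sum_B c(B)<\infty$. So $\tau$ is finite with probability one, $p_G$ is consistent, and (11) is the first relation in (7). To count the occurrences of a rule $B\to\beta$, we require one more choice at the end of each branch. This multiplies every term of (8) by $p_G(B\to\beta)$, and gives the expectation $c(B)\,p_G(B\to\beta)=c(B\to\beta)$. The proof of (7) is complete.

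Although we do not need it, the spectral bound of [7] can be read off from the walk. Let $M(A,B)$ be the expected number of children labeled $B$ of a node labeled $A$ under $p_G$. The walk moves from $B$ to $A$ with probability $P(B,A)=c(A)M(A,B)/c(B)$, so $P$ is similar to the transpose of $M$. Halting means that $P^n\to0$. Thus $M$ has spectral radius below one, and the linear system [1, (19)] is nonsingular. Consistency alone would not give this. The PCFG with the rule $S\to A$, and the rules $A\to AA$ and $A\to a$ of probability $\frac12$ each, is consistent, but it has $M(A,A)=1$ and infinite expected size.

We end the section with an example. Take any distribution over the trees of $S\to SS\mid a$ in which the binary rule has expected frequency $\mu$, with $0<\mu<\infty$. Then $c(S)=2\mu+1$ and $p_G(S\to SS)=\mu/(2\mu+1)$. At each step, the walk selects the left link or the right link with probability $\mu/(2\mu+1)$ each, and otherwise halts. There are $2^k$ branches of length $k$, so (8) equals $\sum_{k\ge0}\big(2\mu/(2\mu+1)\big)^k=2\mu+1$, in agreement with (7).

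## 5 Equality of Cross-Entropy and Derivational Entropy

By (2), a cross-entropy depends on its first argument only through the expected rule frequencies. By (7), these are the same for $p_G$ and $p_T$. Therefore

$$H_d(p_G)=H(p_G\|p_G)=-\sum_{r\in R}c(r)\log p_G(r)=H(p_T\|p_G). \tag{12}$$

This is the main result of [1], numbered (23) there. Relations (5), (7), and (12), together with consistency, constitute the whole theorem.

The proof also shows why the grammar has to be finite. With countably many nonterminals and all $c(A)$ finite, the second equality in (11) still holds, but the walk may escape to infinity.

For an example, let the tree $t_n$, $n\ge1$, have probability $3\cdot4^{-n}$. It starts with $S\to A_n$ and rewrites $A_n$ into $2^n$ copies of $A_{n-1}$. Each copy then descends by the rules $A_j\to A_{j-1}$ and ends with $A_0\to a$. We have $c(A_0)=3$ and $c(A_j)=3(4^{-j}+2^{-j})$ for $j\ge1$, so the expected size is finite. For $j\ge 1$, the walk moves from $A_j$ to $A_{j+1}$ with probability $1/(1+2^{-j})$. The product of these numbers is positive, so the walk from $A_j$ may never halt, and the grammar underproduces $A_j$.

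The estimated grammar is still consistent, because the indices decrease along every branch. The cross-entropy is finite, because the rules for $S$ follow a geometric law and each $A_j$ has at most two rules. By (11), no rule is more frequent under $p_G$ than under $p_T$. The two rules for each $A_j$, $j\ge1$, are strictly less frequent and have probabilities below one. Hence (2) gives $H_d(p_G)<H(p_T\|p_G)$.

## 6 Application to Samples, Sentences, and Finite-State Models

The other entropy identities of [1] are obtained by particular choices of $p_T$. We return to finite grammars.

### 6.1 Treebanks

Let $p_T$ be the empirical distribution of a finite treebank. Its expected frequencies are finite, and $H(p_T\|q)$ is the negative log-likelihood per tree. By (5), $p_G$ is the maximum-likelihood estimate. It is consistent and satisfies (7) and (12).

### 6.2 Sentence Distributions

Let $p_C$ be a distribution over a finite or infinite set of strings, and let $q$ be a proper PCFG with $q(w)>0$ whenever $p_C(w)>0$. On the parse trees of these strings, define

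$$p_T(t)=p_C(y(t))\cdot\frac{q(t)}{q(y(t))}. \tag{13}$$

Assume that $p_T$ has finite expected rule frequencies. This holds, for instance, for a finite corpus in which every sentence has finitely many parses. The estimator (4) is then the expectation-maximization update $\hat q$ of $q$ [14]. By Sections 4 and 5, $\hat q$ is consistent and

$$H_d(\hat q)=H(p_T\|\hat q). \tag{14}$$

As in [1], the cross-entropy in (14) is taken over trees.

The usual monotonicity over strings also follows. Jensen's inequality gives

$$\log\frac{\hat q(w)}{q(w)}\ \ge\sum_{y(t)=w}\frac{q(t)}{q(w)}\log\frac{\hat q(t)}{q(t)} .$$

Averaging under $p_C$ and applying (5), we get

$$H(p_C\|q)-H(p_C\|\hat q)\ \ge\ H(p_T\|q)-H(p_T\|\hat q)\ \ge\ 0 .$$

All four terms are finite, since the tree cross-entropies are finite by (2) and they bound the string cross-entropies.

### 6.3 Finite-State Models

A Hidden Markov Model with emissions on arcs and a final state is a right-linear PCFG, whose trees are the computations of the model. A Baum-Welch step is the update of Section 6.2, and each string has finitely many computations. Thus (14) holds after every step on a finite corpus whose sentences have positive probability under the current model. Here $p_T$ is the distribution (13) over computations, defined by the model before the step.

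## 7 Concluding Remarks

For a finite grammar and a source with finite expected rule frequencies, the entropy identity rests on reading one product in two directions. Read from the root, it is the probability that the estimated grammar generates a branch. Read toward the root, it is, up to the factor $c(B)$, the probability that a finite Markov chain follows that branch and halts. Since the chain halts with probability one, the grammar is consistent and has the expected frequencies of its source. The two entropies are then the same sum.
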